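# On the Limits of Edge Dropout by Global Self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Deng studied a sign model of Global Self-attention (GSA) in which a vertex attends to $r$ others. Using disjoint groups of mutually attending vertices, they showed that attention can cancel a graph edge at a fraction of order $r^{3/2}4^{-r}$ of the $n$ vertices. We determine how far this can be improved. For large $n$, such groups can serve all but $r-1$ vertices (all but $r$ if $rn$ is odd), and no mutual attention pattern does better in the worst case. With $q$ influence values in place of two signs, the groups must miss $(q-1)(r-1)$ vertices, plus an explicit parity term. We also find the size at which these formulas start to hold. It is $r^2+O(r)$ for two values, but $\Theta(\sqrt r\,4^r)$ for three. Finally, the number of groups can be bounded in terms of $q$ alone. This replaces the term $2qr$ in a partition theorem of Sárközy, Selkow and Song by the optimal $(q-1)r$.

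## 1 Introduction

Graph Convolutional Networks (GCNs) [2] aggregate features along edges, and they can overfit edges that join unrelated vertices. DropEdge [3] counters this by deleting edges during training. Wang and Deng [1] argued that a global attention branch can have a similar effect. In their model, a vertex whose $r$ attention partners all influence it with the same sign receives exactly enough to cancel one graph neighbor. Their Theorem 4.2 obtains $\Omega(r^{3/2}4^{-r}n)$ such vertices from Ramsey's theorem, by finding disjoint cliques of constant sign.

The argument does not need cliques. Any $r$-regular subgraph of constant sign works equally well. Its true strength is therefore decided by an extremal question: how many vertices of an edge-colored complete graph can be covered by disjoint monochromatic $r$-regular subgraphs?

We answer this question exactly for large $n$, and we determine how large $n$ must be. Write $m=(q-1)(r-1)$, and let $\tau\in\{0,1\}$ be the parity of $r(n-m)$.

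| Influence values | Vertices missed for large $n$ | Size from which this is exact |
|---|---|---|
| $q=2$ | $r-1+\tau$ | $r^2+O(r)$ |
| $q=3$ | $2r-2+\tau$ | $\Theta(\sqrt r\,4^r)$ |
| any fixed $q\ge3$ | $m+\tau$ | $\Theta_q\big(r\binom{m}{r-1}\big)$ |

Thus the factor $4^r$ in [1] disappears entirely for two signs. A third value, such as a neutral influence, brings it back in the threshold. Below the threshold more vertices can be lost. For two signs we show that the excess has order $r^2/n$. For $q$ values the largest loss has order $qr\log q$ when $r$ is large, and this loss persists up to exponentially large $n$.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the theorems and proves the upper bounds. Section 5 gives the matching examples, and Section 6 concludes.

## 2 Related Work

Covering by disjoint monochromatic cliques was settled for two colors and large $n$ by Burr, Erdős and Spencer [4]. For cliques of order $r+1$, the worst-case remainder is within $r$ of the Ramsey number $R(r+1,r)$. This already improves the count in [1], but it also shows that cliques must lose exponentially many vertices.

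The closest work concerns partitions into connected monochromatic $r$-regular graphs and single vertices, introduced by Sárközy and Selkow [6]. Sárközy, Selkow and Song [7] proved that $100q\log q+2qr$ parts suffice for sufficiently large $n$. The lower bound $(q-1)(r-1)+1$ is also theirs. We prove that $(q-1)(r-1)+O_q(1)$ parts suffice, which is stronger when $r$ is large in terms of $q$. Some additive term is necessary, since Li and Wang [8] give a lower bound of $(1-o(1))q\log\log q$. We know of no earlier result on the threshold in $n$. Caro and Yuster [9] treated the related problem of one monochromatic subgraph with given minimum degree.

Several of our ideas are borrowed. Reserving a monochromatic structure to absorb a greedy remainder goes back to [4] and to Erdős, Gyárfás and Pyber [5]. The upper bound $O(qr\log q)$ follows directly from a theorem of Chakraborti, Janzer, Methuku and Montgomery [10]. Our matching coloring adapts the layered construction of Pyber, Rödl and Szemerédi [11], also used in [10], so that it applies to many color classes at once. Our exponential example uses a star of sets, a familiar obstruction to regular subhypergraphs [12].

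## 3 Edge Dropout as a Covering Problem

### 3.1 The sign model

The layer analyzed in [1] is
$$H^{(l+1)}=\sigma\big((\tilde AH^{(l)}+\gamma BH^{(l)})W^{(l)}\big),$$
where $\tilde A$ is the normalized adjacency matrix and $B$ is the attention matrix. For the DropEdge theorem, the input graph is $d$-regular and each pair of vertices has influence $+1$ or $-1$. Every vertex has graph neighbors of both signs, each contributing $\pm1/d$. With $\gamma=1/d$, attention contributes $1/d$ times the average sign of the $r$ partners. This cancels one neighbor exactly when the $r$ signs agree.

### 3.2 Arrangements

Throughout, $q,r\ge2$. The complete graph on an $n$-set $V$ is edge-colored with $q$ colors, which stand for the influence values.

**Definition 3.1.** A *relation graph* is a graph on $V$ of maximum degree at most $r$. Its adjacent vertices are *partners*. A vertex is *pure* if it has exactly $r$ edges in this graph and they all have one color.

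**Definition 3.2.** A *group* is a connected monochromatic $r$-regular subgraph. An *arrangement* is a family of vertex-disjoint groups. Let $u_q(n,r)$ be the least $u$ such that every coloring has an arrangement missing at most $u$ vertices. Let $n_q(r)$ be the least $N$ such that $u_q(n,r)=m+\tau$ for all $n\ge N$.

**Remark 3.3.** The relations constructed in [1] form an arrangement. They are mutual, as are all relations obtained by thresholding the symmetric scores $HH^T$ used in that analysis. The definition in [1] would also permit one-way relations, but then the problem is trivial: once $n\ge q(r-1)+2$, each vertex can pick $r$ edges of one color. We therefore study mutual relations. As in [1], we may choose them freely, and we make no claim about which ones training finds.

### 3.3 Tools

A bipartite graph with two sides of size $s$ is *$(\varepsilon,\delta)$-dense* if all degrees are at least $\delta s$, and $e(A,B)\ge\delta|A||B|$ for all sets $A,B$ on opposite sides with $|A|,|B|\ge\varepsilon s$. We use five known facts.

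**(T1)** For all $q$ and $\varepsilon>0$ there is $c_0>0$ with the following property. If $n\ge1/c_0$, there are three disjoint sets of a common size $s\ge c_0n$ whose three pairs are $(\varepsilon,1/(2q))$-dense in the same color.

This is a standard consequence of the multicolor regularity lemma [13]. With a small enough regularity parameter, Turán's theorem gives many clusters that are pairwise regular in every color. Ramsey's theorem gives three whose pairs have the same most frequent color. Delete a small, equal number of vertices from each, including those of atypically low degree.

**(T2)** (Ore; see [14].) Consider a bipartite graph with sides $U_1,U_2$, and a nonnegative integer function $g$ with $g(U_1)=g(U_2)$. There is a spanning subgraph with degrees $g$ if and only if
$$e(A,B)\ge g(A)-g(U_2\setminus B)\qquad\text{for all }A\subseteq U_1,\ B\subseteq U_2.$$
This condition is symmetric in the two sides.

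**(T3)** (Beck and Fiala [15].) Suppose each element of a finite set lies in at most $t$ members of a set family, and let $\theta\in[0,1]$. Then some subset $T$ satisfies $\big||T\cap S|-\theta|S|\big|\le t$ for every member $S$.

**(T4)** (A case of the Blow-up Lemma [16].) For every $\delta>0$ there is $\varepsilon>0$ such that every sufficiently large $(\varepsilon,\delta)$-dense pair has a Hamilton cycle.

**(T5)** ([10, Theorem 1.5].) There is an absolute $C_0$ such that, for $r\le N/2$, every $N$-vertex graph of average degree at least $C_0r\log_2(N/r)$ has an $r$-regular subgraph.

## 4 Theoretical Analysis of Edge Dropout

The first theorem concerns the setting of [1]. Here $\tau$ is the parity of $rn$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $n\ge2r$,*
$$r-1+\lfloor r^2/n\rfloor\ \le\ u_2(n,r)\ \le\ r+Cr^2/n.$$
*If $n\ge\max\{r^2+3r,C\}$, then $u_2(n,r)=r-1+\tau$, and even arbitrary relation graphs cannot guarantee more than $n-(r-1+\tau)$ pure vertices. For large $r$, we have $r^2\le n_2(r)\le r^2+3r$.*

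**Theorem 4.2.** *For every $q\ge3$ there is $C_q$ such that, for all $r\ge2$,*
$$(r-1)\binom m{r-1}\ \le\ n_q(r)\ \le\ C_q\,r\binom m{r-1}.$$

**Theorem 4.3.** *There is an absolute $C$ such that $u_q(n,r)\le Cqr\log_2q$ for all $n,q,r$. If $r\ge120$ and $n\le e^{r/5}$, then*
$$u_q(n,r)\ge\min\{n,\ qr\log_2q/480\}.$$

**Theorem 4.4.** *For every $q\ge2$ there is $C_q$, independent of $r$, with the following property. If $n$ is sufficiently large in terms of $q$ and $r$, every coloring has an arrangement of at most $C_q$ groups that misses at most $m+\tau$ vertices.*

This section proves the upper bounds. All lower bounds are proved in Section 5.

### 4.1 An absorber of linear size

A monochromatic clique can accommodate many degree prescriptions, but it may have only logarithmic size. We first find a substitute whose size is a fraction of $n$ independent of $r$.

**Lemma 4.5.** *Let $k\ge1$, $\varepsilon\le\delta/6$ and $s\ge k/(\varepsilon\delta)$. On an $(\varepsilon,\delta)$-dense pair with sides of size $s$, let $g$ take values in $\{0,\dots,k\}$ and have equal sums on the two sides. Suppose $g\ge k/4$ at all but at most $\varepsilon s$ vertices of each side. Then there is a spanning subgraph with degrees $g$.*

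*Proof.* We check (T2), assuming by symmetry that $|A|\le|B|$. If $|A|\ge\varepsilon s$, then $e(A,B)\ge\delta\varepsilon s|A|\ge g(A)$. If $|A|<\varepsilon s$ and $|U_2\setminus B|\ge5\varepsilon s$, then $g(U_2\setminus B)\ge\varepsilon sk\ge g(A)$. In the remaining case, each vertex of $A$ has at least $(\delta-5\varepsilon)s\ge k$ neighbors in $B$. ∎

**Lemma 4.6.** *There are $c>0$ and an integer $\kappa\ge1/c$, depending only on $q$, such that the following holds for $n\ge\kappa r$. There are a color and a set $X^+$ of at least $2cn$ vertices such that every $f:X^+\to\{0,\dots,r\}$ with even sum and*
$$\sum_{x\in X^+}(r-f(x))\le2crn$$
*is the degree function of a graph of that color on $X^+$.*

*Proof.* Put $\delta=1/(2q)$, $\varepsilon=\delta/6$ and $\eta=\varepsilon/5$. Take $X_1,X_2,X_3$ from (T1), let $X^+$ be their union, and set $c=\eta c_0/2$. Choose $\kappa$ large enough that (T1) applies, $s\ge r/(\varepsilon\delta)$ and $\eta s\ge1$.

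The total deficit $\sum(r-f(x))$ is at most $\eta rs$. For $\{i,j,k\}=\{1,2,3\}$, define
$$e_{ij}=\tfrac12\big(f(X_i)+f(X_j)-f(X_k)\big).$$
These are integers, each at least $(1-\eta)rs/2$, and $e_{ij}+e_{ik}=f(X_i)$.

Let $h=\lceil r/4\rceil\le r/2$. A vertex with $f(x)<2h$ has deficit at least $r-2h+1\ge(r-1)/2\ge r/4$. Hence we can choose $X_i'\subseteq X_i$ of size $\lfloor(1-4\eta)s\rfloor$ on which $f\ge2h$.

Split $f$ on $X_i$ into nonnegative integer functions $f_{ij}+f_{ik}$ with sums $e_{ij}$ and $e_{ik}$. To do so, first give each function $h$ units at every vertex of $X_i'$. This is possible because $h|X_i'|\le\min\{e_{ij},e_{ik}\}$. Then distribute the other units to reach the required sums.

Since $|X_i\setminus X_i'|\le\varepsilon s$, Lemma 4.5 realizes $f_{ij}$ and $f_{ji}$ between $X_i$ and $X_j$. Take the union of the three graphs. ∎

Taking $f=r$, except for one zero if parity requires it, shows that every set of at least $\kappa r$ vertices contains a group. Thus *greedy removal* of groups from any vertex set leaves fewer than $\kappa r$ vertices.

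Call the color in Lemma 4.6 red. Fix a spare vertex $x_0\in X^+$ and put $X=X^+\setminus\{x_0\}$, so that $|X|\ge cn$. Vertices outside $X^+$ are *outer*.

**Lemma 4.7.** *Let $F$ be a graph on $V\setminus\{x_0\}$ with maximum degree at most $r$ and no edge inside $X$. Suppose every component containing a non-red edge is a group. Let $Y$ be a set of outer vertices that includes all outer vertices of degree strictly between $0$ and $r$. Suppose that, for some $b\le cn$,*
$$\sum_{x\in X}\deg_F(x)+r|Y|\le br,$$
*and each vertex of $Y$ has at least $b+r$ red neighbors in $X$.*

*Let $w$ count the isolated outer vertices not in $Y$. Then some arrangement misses at most $w+1$ vertices. If $w\le m$, some arrangement misses at most $m+\tau$.*

*Proof.* Raise the degree of each $y\in Y$ to $r$ by adding red edges to vertices of $X$ whose current degree is below $r$. The degree sum on $X$ never exceeds $br$, so at most $b$ vertices of $X$ have degree $r$. A suitable new neighbor therefore always exists. Non-red components are untouched.

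Now put $f(x)=r-\deg(x)$ on $X^+$. By the handshake lemma, $\sum f\equiv r(n-w)\pmod2$. If this is odd, then $r$ is odd, and we reset $f(x_0)=0$. The deficit is at most $br+r\le2crn$, so Lemma 4.6 completes the graph to an arrangement. It misses $w$ vertices if $r(n-w)$ is even, and $w+1$ otherwise. Both conclusions follow. ∎

### 4.2 Two influence values

Call the second color blue. The next lemma covers vertices that have too few red edges to be absorbed.

**Lemma 4.8.** *Let $Z$ be disjoint from $X$, with $z=|Z|\le|X|/4$. Suppose each vertex of $Z$ has at most $p|X|$ red neighbors in $X$, and $z\ge r+12pz+2$. Then there is a blue $r$-regular bipartite graph with one side $Z$ and the other inside $X$.*

*Proof.* Let $X'$ consist of the vertices of $X$ with at most $2pz$ red neighbors in $Z$. Counting red edges gives $|X'|\ge|X|/2$. Put $t=\lfloor2pz\rfloor+1\le z$ and
$$\theta=(z+t)/|X'|\le4z/|X|\le1.$$

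Apply (T3) to the family consisting of $X'$ and the red neighborhoods in $X'$ of the vertices of $Z$. We obtain $T\subseteq X'$ with $|T|\ge z$, in which each vertex of $Z$ has at most $4pz+t$ red neighbors. Shrink $T$ to size $z$. The red graph between $Z$ and $T$ has maximum degree at most $\Delta=6pz+1$, and $z-2\Delta\ge r$.

We check (T2) for the blue graph with $g=r$. Assume $|A|\le|B|$, and write $k=|A|+|B|-z$ and $a=z-|B|$. We need $e(A,B)\ge rk$, so we may assume $k>0$. We have
$$e(A,B)\ge|A|(|B|-\Delta)=k(z-\Delta)+a(z-|A|-\Delta).$$
If $a\le\Delta$, the middle expression is at least $k(z-2\Delta)\ge rk$. If $a>\Delta$, then $z-|A|\ge a>\Delta$, so the last expression is at least $rk$. ∎

**Proof of the upper bounds in Theorem 4.1.** First suppose $n\ge\max\{r^2+3r,C_1\}$, where $C_1$ is a large absolute constant. Then $n/r\ge\sqrt{C_1}$ is also large. Call an outer vertex *weak* if it has fewer than $|X|/100$ red neighbors in $X$, and *strong* otherwise. Let $W$ be the set of weak vertices. For the values $b=O(r)$ used below, we have $b+r\le cn/100$. Thus strong vertices have enough red neighbors for Lemma 4.7.

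*Case 1: $|W|\ge3r$.* Set aside $3r$ weak vertices and remove groups greedily from the other outer vertices. Let $Z$ consist of all uncovered weak vertices, so $3r\le|Z|\le(\kappa+3)r$. Lemma 4.8 with $p=1/100$ covers $Z$. Apply Lemma 4.7 with $Y$ the uncovered strong vertices, $b=(\kappa+3)r$ and $w=0$.

*Case 2: $|W|<3r$.* Let $Z\subseteq W$ consist of the vertices with fewer than $4r$ red neighbors in $X$. Put $z=|Z|$, $J=\lceil144/c\rceil+2$ and $P=V\setminus(W\cup\{x_0\})$. Note that $|P|\ge r^2$. Using edges from $Z$ to $P$, we give degree $r$ to all but at most $r-1$ vertices of $Z$, and leave the rest isolated.

- If $z<r$, do nothing.
- If $z\ge r+J$, use Lemma 4.8 with $p=4r/(cn)$. It applies because $12pz\le144r^2/(cn)\le J-2$.
- If $z\ge r$ and $r<J$, at least $cn-12J^2\ge z$ vertices of $X$ have no red neighbor in $Z$. Take an $r$-regular spanning subgraph of a blue $K_{z,z}$.
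- Otherwise $j=z-r+1$ satisfies $1\le j\le J\le r$. If $j$ vertices of $Z$ each have at least $r$ red neighbors in $P$, join each of them to $r$ such neighbors. Degrees in $P$ are then at most $j\le r$. If not, some $r$ vertices of $Z$ each have at most $r-1$ red neighbors in $P$. They have at least $r^2-r(r-1)=r$ common blue neighbors there. A blue $K_{r,r}$ then leaves $j-1\le r-1$ vertices of $Z$.

Next join each vertex of $W\setminus Z$ by $r$ red edges to vertices of $X$ whose current degree is below $r$. This is possible because fewer than $3r^2$ edges are used in total, so fewer than $3r$ vertices of $X$ reach degree $r$.

Remove groups greedily from the strong vertices that are still isolated. Let $Y$ be the strong vertices whose degree remains below $r$. Then $|Y|\le(J+\kappa)r$, and Lemma 4.7 applies with $b=(J+\kappa+3)r$ and $w\le r-1$.

In both cases we miss at most $r-1+\tau\le r$ vertices.

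It remains to prove the bound $r+Cr^2/n$ when $n<\max\{r^2+3r,C_1\}$. If $n<4\kappa r/c$, the trivial bound $n=O(r^2/n)$ suffices. Otherwise remove groups greedily from the outer vertices. Split the remainder into the set $Y$ of vertices with at least $(\kappa+1)r$ red neighbors in $X$, and the set $Z$ of the others.

Put $p=(\kappa+1)r/(cn)$. Either Lemma 4.8 covers $Z$, or $|Z|<r+12p\kappa r+2$. Lemma 4.7 with $b=\kappa r$ gives $u_2(n,r)\le r+3+O(r^2/n)$. In this range $r^2/n$ is bounded below by a positive constant, so the last term absorbs the $3$. ∎

### 4.3 More influence values

**Lemma 4.9.** *Let $Z$ and $T$ be disjoint sets with no red edge between them, and suppose $|T|\ge|Z|+q^2r\binom m{r-1}$. Then disjoint monochromatic copies of $K_{r,r}$ between $Z$ and $T$ cover all but at most $m$ vertices of $Z$.*

*Proof.* Suppose $m+1$ vertices of $Z$ are uncovered. Each unused vertex of $T$ is joined to some $r$ of them in one of the $q-1$ non-red colors. The number of choices for this color and $r$-set is
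$$(q-1)\binom{m+1}r\le q^2\binom m{r-1}.$$
Hence $r$ unused vertices make the same choice, giving another copy. Repeat. ∎

**Proof of the upper bound in Theorem 4.2.** Let $n\ge C_qr\binom m{r-1}$. Since $q\ge3$, we have $\binom m{r-1}\ge r$, and so $n\ge C_qr^2$.

Remove groups greedily from the outer vertices. Let $Y$ be the remaining outer vertices with at least $(\kappa+1)r$ red neighbors in $X$, and let $Z$ be the others. All but at most $\kappa(\kappa+1)r^2$ vertices of $X$ have no red neighbor in $Z$. For large $C_q$, Lemma 4.9 therefore covers all but at most $m$ vertices of $Z$. Lemma 4.7 with $b=\kappa r$ gives $u_q(n,r)\le m+\tau$. Equality follows from Proposition 5.1. ∎

**Proof of the upper bound in Theorem 4.3.** On any $N$ vertices, some color has average degree at least $(N-1)/q$. For $N=\lceil Cqr\log_2q\rceil$ and a large absolute $C$, this exceeds $C_0r\log_2(N/r)$. By (T5), every $N$-set contains a group, so greedy removal leaves fewer than $N$ vertices. ∎

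### 4.4 Using few groups

We merge groups by *switching*. Let $ax$ and $a'x'$ be edges of two disjoint groups of the same color, and suppose $ax'$ and $a'x$ also have that color. Replacing the first two edges by the last two preserves degrees. If $ax$ is not a bridge, the result is a single group. A bipartite group has no bridge, since it is a union of $r\ge2$ perfect matchings.

**Lemma 4.10.** *Let $L$ and $T$ be disjoint, with $|L|\le|T|/(4q)$ and $|T|$ sufficiently large in terms of $q,r$. Then at most $8q^2$ disjoint groups, all of whose edges join $L$ to $T$, cover all but at most $32q^3r$ vertices of $L$.*

*Proof.* Partition $L$ into sets $L_i$ so that each vertex of $L_i$ has at least $|T|/q$ edges of color $i$ to $T$. We will use at most $2|L|\le|T|/(2q)$ vertices of $T$. At every stage, the following holds.

$(*)$ *If $A\subseteq L_i$ has size $4qk$, then at least $|T|/(4q)$ unused vertices of $T$ have at least $k$ neighbors of color $i$ in $A$.*

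Indeed, $A$ sends at least $|A||T|/(2q)$ edges of color $i$ to unused vertices. Vertices with fewer than $k$ such edges account for at most $k|T|=|A||T|/(4q)$ of them.

Set $t=8qr$. By $(*)$ and the pigeonhole principle, any $4qt$ vertices of $L_i$ contain one side of a $K_{t,t}$ of color $i$ whose other side is unused. Extract such *blocks* until fewer than $4qt=32q^2r$ vertices of each $L_i$ remain. Split the $L$-side of each block into two *ports* of size $4qr$.

For each color $i$, we build a forest on its blocks. Each link uses one port at each end, and no port is used twice. Every tree thus has a free port. While there are at least $8q$ trees, choose free ports in $8q$ different trees. The sets given by $(*)$ with $k=r$ have total size at least $2|T|$, so two of them share at least $|T|/\binom{8q}2$ vertices. By the pigeonhole principle, there are two unused vertices $x,x'$ and $r$-sets $A,A'$, one in each of these two ports, such that all edges from $\{x,x'\}$ to $A\cup A'$ have color $i$. Link the two blocks and mark $x,x'$ as used. Blocks and links together use at most $2|L|$ vertices of $T$.

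Now order the $L$-side of each block cyclically so that its chosen $r$-sets, of which there are at most two, are intervals. Join the $t$ vertices on the other side to the $t$ intervals of length $r$, one interval each. This makes the block a bipartite group. For each link, replace the vertex with neighborhood $A$ by $x$, and the vertex with neighborhood $A'$ by $x'$.

Finally, for each link, switch edges $ax$ and $a'x'$ with $a\in A$ and $a'\in A'$. Different links use different edges, and each switch merges two bipartite groups. Each tree becomes one group, leaving fewer than $8q$ groups per color. ∎

**Proof of Theorem 4.4.** By Ramsey's theorem, reserve a monochromatic clique $Q$ whose size is large in terms of $q,r$. In this proof, red denotes its color. Put $\delta=1/(2q)$ and take $\varepsilon$ small in terms of $q$. By (T1), outside $Q$ there is a pair $X_1,X_2$ that is $(\varepsilon,\delta)$-dense in some color, with sides of size $s=\Omega_q(n)$.

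Let $R$ be the set of uncovered vertices outside $Q\cup X_1\cup X_2$. While $|R|>\varepsilon s$, apply Lemma 4.10 with $L$ a set of $\lfloor|R|/(5q)\rfloor$ vertices of $R$ and $T=R\setminus L$. For large $n$, each round covers at least $|R|/(5q)$ vertices. There are therefore $O_q(1)$ rounds.

Split the final $R$ into two parts whose sizes differ by at most one. Apply Lemma 4.10 to one part with $T=X_1$ and to the other with $T=X_2$. A bipartite group has equal sides, so the remainders of $X_1$ and $X_2$ differ in size by $O_q(r)$. Set aside $O_q(r)$ vertices to equalize them.

Each side has lost at most $\varepsilon s$ vertices, so the remaining pair is $(2\varepsilon,\delta/2)$-dense. By (T4) it has a Hamilton cycle. Without the edges of this cycle it is still $(2\varepsilon,\delta/4)$-dense. If $r>2$, Lemma 4.5 supplies an $(r-2)$-regular spanning subgraph avoiding those edges. Thus one group covers the pair.

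We have used $O_q(1)$ groups, and the uncovered set $L$ outside $Q$ has size at most $Mr$, where $M$ depends only on $q$. Let $Y\subseteq L$ be the vertices with at least $Mr^2$ red neighbors in $Q$, and put $Z=L\setminus Y$. At most $M^2r^3$ vertices of $Q$ have a red neighbor in $Z$. Lemma 4.9, applied to the rest of $Q$, covers all but $w\le m$ vertices of $Z$ with at most $M$ groups.

Give each $y\in Y$ its own $r$ unused red neighbors in $Q$, forming a red $K_{r+1}$. This is possible because each vertex of $L$ consumes at most $r$ vertices of $Q$. On the rest of $Q$, place a connected $r$-regular circulant graph, omitting one vertex if parity requires it. Merge each $K_{r+1}$ into this group by switching edges inside $Q$.

All groups have even degree sum, so the omission occurs exactly when $r(n-w)$ is odd. The arrangement has $O_q(1)$ groups and misses at most $m+\tau$ vertices. ∎

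## 5 Extremal Examples

### 5.1 The unavoidable loss

The value $m$ is the lower bound of [7]. The coloring below gives it for all relation graphs, including those in which impure vertices serve as partners of pure ones.

**Proposition 5.1.** *For $n\ge m$, there is a coloring in which every arrangement misses at least $m+\tau$ vertices. Moreover, every relation graph has at least $m$ impure vertices, and at least $m+\tau$ if $q=2$.*

*Proof.* Partition $V$ into $S_0,\dots,S_{q-1}$, where $|S_i|=r-1$ for $i\ge1$. Color a pair with endpoints in $S_i$ and $S_j$ by $i+j\bmod q$, also when $i=j$. Let $L=V\setminus S_0$.

A vertex of $S_i$ with $i\ge1$ has fewer than $r$ edges of each color other than $i$. If it is pure, all its partners therefore lie in $S_0$. A vertex of $S_0$ has only $r-1$ edges of each nonzero color, so it is impure whenever it has a partner in $L$.

Suppose $y$ vertices of $L$ are pure. Their $ry$ relations make at least $y$ vertices of $S_0$ impure, so at least $m$ vertices are impure in total. If $y>0$, at least $r$ vertices of $S_0$ are impure, and $r=m+1$ when $q=2$. If $y=0$, either a vertex of $S_0$ is impure, or $S_0$ spans an $r$-regular graph and $\tau=0$. Either way at least $m+\tau$ vertices are impure. In an arrangement, partners of pure vertices are pure, so $y=0$. ∎

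For $q=2$, $r\ge3$ and $n\ge2r$, every vertex in this example sees both signs. With the complete graph as input, it satisfies the assumptions of [1].

### 5.2 A quadratic obstruction for two values

**Proposition 5.2.** *If $2r\le n\le r^2$, then $u_2(n,r)\ge r-1+\lfloor r^2/n\rfloor$.*

*Proof.* Put $j=\lfloor r^2/n\rfloor$ and $\ell=r-1+j$. Choose sets $L'\subseteq L$ of sizes $j$ and $\ell$. Color red all pairs inside $L'$ and all pairs inside $V\setminus L$. Also give each vertex outside $L$ exactly $j$ red edges into $L$, dealing their endpoints cyclically. Color all other pairs blue.

Since $jn\le r^2\le r\ell$, a vertex of $L$ receives at most $\lceil j(n-\ell)/\ell\rceil\le r-j$ red edges from outside. Its red degree is at most $r-1$, so no red group meets $L$.

Vertices outside $L$ have blue degree $r-1$, so a blue group would lie inside $L$. There the vertices of $L'$ have blue degree $r-1$, and only $r-1$ other vertices remain. Hence there is no blue group, and all of $L$ is missed. ∎

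At least one of any two consecutive values of $n$ has $\tau=0$. Thus $n_2(r)\ge r^2$ for $r\ge3$. Together with Proposition 5.1, this completes Theorem 4.1.

### 5.3 An exponential obstruction for three or more values

**Proposition 5.3.** *If $q\ge3$ and $m+1\le n\le m+1+(r-1)\binom m{r-1}$, then $u_q(n,r)\ge m+1$.*

*Proof.* Take a set $L$ of size $m+1$ and a vertex $v\in L$. Give all pairs outside $L$ color $1$.

Assign to each $x\notin L$ an $r$-set $A_x\subseteq L$ containing $v$, using no set more than $r-1$ times. The bound on $n$ permits this. Join $x$ to $A_x$ in color $2$. Color its other $(q-2)(r-1)$ edges into $L$ so that each of the colors $3,\dots,q$ occurs $r-1$ times.

Split $L\setminus\{v\}$ into $q-1$ ordered parts of size $r-1$, labeled $1,3,\dots,q$. Give each pair inside $L$ the label of the first part that it meets. There is no group inside $L$: in each color, vertices outside the corresponding part have degree at most $r-1$, and the part itself is too small.

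Color $1$ has no edges leaving $L$. In each of the colors $3,\dots,q$, vertices outside $L$ have degree $r-1$. So a group meeting $L$ must have color $2$.

Such a group is bipartite, with some number $t$ of vertices on each side. Each of its vertices $x\notin L$ uses all its edges to $A_x$. Hence $v$ has degree $t$, which forces $t=r$. But then $r$ vertices have the same set $A_x$, a contradiction. ∎

One of the two largest values of $n$ in this range has $\tau=0$. This completes Theorem 4.2.

### 5.4 A logarithmic excess for many values

**Proof of the lower bound in Theorem 4.3.** Let $a=\lfloor r/120\rfloor$ and $k=\lfloor\log_2\min\{q-1,n\}\rfloor$. We use red and $2^k$ other colors.

For each $i=0,\dots,k$, create a level of $2^ka$ vertices and divide it into cells of size $2^ia$. Divide the $2^k$ non-red colors into palettes of size $2^i$, one for each cell of that level. Let $L$ be the union of the levels, keeping only $n$ of its vertices if it is larger than that. Then
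$$|L|=\min\{n,(k+1)2^ka\}\ge\min\{n,\ qr\log_2q/480\}.$$
Indeed, if $q-1\le n$, then $2^{k+1}\ge q$ and $a\ge r/240$. Otherwise $(k+1)2^k\ge n$.

Add vertices to reach $n$, and order $V$ with $L$ first. A pair whose earlier endpoint lies in $L$ gets an independent uniform color from the palette of that endpoint. All other pairs are red. No red edge meets $L$, so it suffices to exclude non-red groups.

Fix a non-red color $\chi$ and a set $T$ of $t>r$ vertices. At each level, exactly one cell has $\chi$ in its palette. Call such a cell *small* if $2^ia\le t/8$. The small cells contain at most $t/4$ vertices in total. A group of color $\chi$ on $T$ has $rt/2$ edges, so at least $rt/4$ of them avoid the small cells.

Each pair avoiding the small cells has color $\chi$ with probability at most $8a/t$. The expected number of such pairs in $T$ is therefore at most $4at$. By the Chernoff bound and $16e^2<120$, the probability of such a group is at most
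$$\left(\frac{16ea}{r}\right)^{rt/4}\le e^{-rt/4}.$$
There are at most $n$ choices of $\chi$ and at most $n^t$ choices of $T$. The probability that any non-red group exists is at most
$$\sum_{t>r}n^{t+1}e^{-rt/4}\le\sum_{t>r}e^{r/5-rt/20}<1.$$
Some coloring therefore has no group meeting $L$. ∎

## 6 Conclusion

In the sign model of Wang and Deng, mutual attention can simulate edge dropout at all but $r-1+\tau$ vertices of a large graph, and this is optimal. Disjoint groups achieve this count from size $r^2+O(r)$ onward. With three or more influence values, the corresponding threshold is exponential in $r$. The same methods determine the Sárközy–Selkow partition number for large complete graphs, up to an additive term depending only on the number of colors.

The constants obtained from the regularity lemma are large, and we have not optimized them. It remains open whether $O(q\log q)$ groups suffice in Theorem 4.4.
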